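# Certifying Ancestral Relations from Soft Interventions: Fixed versus Randomized Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which ancestral relations can be asserted from controlled soft interventions with an error probability of at most $\alpha$, at every sample size and in every acyclic model with latent confounders. Faithfulness is used only for power. For continuous variables and targets fixed in advance, we characterize these relations exactly. Under faithfulness, one polynomial-time rule finds all of them. We then count the regimes needed to certify all ancestral relations of a conjectured graph, with power tending to one in its faithful models with positive densities. Fixed targets require exactly $m+1$ regimes when the graph has $m\ge1$ non-sink nodes. With randomized targets, $\lceil\log_2(1/\alpha)\rceil+2$ regimes suffice for any unconfounded graph. This is seven regimes at the 5% level, whatever the number of variables. For graphs on $n$ nodes with confounded components of size at most $c$, the worst-case number is $\Theta(\min\{n,\ c+L+cL/\log(cL)\})$, where $L=\log_2(1/\alpha)\ge2$. The lower bound also covers adaptive designs. When only $c$ is given, $O(c^2\log n+cL)$ regimes suffice for discovery with the same guarantees.

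## 1. Introduction

Causal discovery uses observational and experimental data to decide which variables influence which others. Its conclusions often determine the next, more expensive experiment, such as which gene to follow up after a perturbation screen. It is therefore important to know which conclusions come with a bound on the probability of error, and how many experimental conditions they cost.

Many perturbations are soft: they change the mechanism of a variable without cutting it off from its causes, some of which may be unobserved. Kocaoglu et al. (2019) characterized the graphs that imply the same independences and invariances under such interventions. The edge marks shared by these graphs form the $\mathcal I$-PAG. Zhou & Kocaoglu (2026) showed that known targets compel marks that the earlier rules miss. They gave three fast rules and a complete algorithm based on enumeration, and asked for an algorithm that is both efficient and complete. They also found their complete algorithm to be fragile on finite samples.

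Completeness in that work is relative to an oracle for independences and invariances. A statistical test can reject an invariance, but it cannot confirm one. We study completeness relative to an error guarantee. A procedure must make a false claim with probability at most $\alpha$ in every model, and should make as many true claims as this allows.

Consider an unconfounded chain $V_1\to\cdots\to V_n$ of continuous variables. Fix any family of fewer than $n$ target sets. We show that a model with one latent variable reverses an edge of the chain and produces exactly the same distributions. Thus pooling several targets in one experiment saves nothing.

Now choose the targets at random. First run the regimes $\emptyset$ and $\mathbf V$, which reveal both mechanisms of every node. Then toss five coins for each node to form five more target sets. To test $V_i\to V_{i+1}$, hide the coins of $V_i$ and try to recover them from the samples of $V_{i+1}$. If the chain is correct and faithful, the estimated mechanisms predict these samples, and recovery eventually succeeds. If $V_i$ is not an ancestor of $V_{i+1}$, recovery succeeds with probability $1/32$, whatever the true model is. The same seven regimes test every edge.

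Our contributions are as follows.

- For fixed targets and continuous variables, we determine exactly which ancestral claims can be certified (Theorem 5.1). Under faithfulness, one polynomial-time rule finds them from univariate two-sample tests (Theorem 5.3).
- In the same setting, $s$ fixed regimes certify effects of at most $s-1$ variables (Corollary 5.4).
- We give a randomized design whose number of regimes depends only on $\alpha$ and on the largest confounded component of the conjectured graph. Its error bound holds even if the conjecture is wrong. Its power tends to one if the conjecture is right and the model is faithful with positive densities (Theorem 6.2).
- We prove matching lower bounds for these guarantees. They are tight up to an additive constant for every unconfounded graph with enough non-sink nodes, and up to a constant factor in the worst case with confounding (Theorem 6.3). We also extend the design to discovery when only a bound on the component size is given (Theorem 6.4).

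## 2. Related Works

**Interventional equivalence.** Hauser & Bühlmann (2012) and Yang et al. (2018) treat DAGs. Kocaoglu et al. (2019) and Zhou & Kocaoglu (2026) allow latent confounders. Our rule for fixed targets starts from Lemma 5.1 and Rule 11 of the latter paper, which attribute a change at a non-target to one of the targets. We do not compute the full $\mathcal I$-PAG. We compute the ancestral claims that admit an error guarantee.

**Error guarantees.** Faithfulness does not give uniformly consistent inference from observational data (Robins et al., 2003), and its quantitative versions are restrictive (Uhler et al., 2013). Peters et al. (2016) obtain confidence statements about the parents of a response whose conditional law is invariant. Chevalley et al. (2025) infer a causal order from marginal changes under single-target interventions. Mazaheri et al. (2026) weaken faithfulness using $O(n^2)$ hard interventions. Closest to our goal, Hou et al. (2026) obtain asymptotic family-wise error control with latent variables and selection, using one soft intervention per variable. They learn more than ancestry, while our focus is the number of regimes.

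**Number of experiments.** Logarithmically many hard interventions identify an unconfounded DAG (Eberhardt et al., 2005), and randomization can shorten the search (Hu et al., 2014). Choo et al. (2022) study verification of a conjectured DAG within its equivalence class. These results assume access to exact graphical information. Acharya et al. (2018) test and learn models on a known graph with bounded degree and bounded confounded components, using $O(\log n)$ hard interventions. Our error bound must also hold for all other graphs. The single soft experiment of Eberhardt & Scheines (2007) varies its targets from unit to unit, so it consists of many regimes in our sense.

**Techniques.** Algorithm 2 is a randomization test (Fisher, 1935), in the conditional and holdout forms of Candès et al. (2018) and Tansey et al. (2022). It uses the factorization of Tian & Pearl (2002) and the intersection-union principle (Berger, 1982). That a continuous variable can conceal information underlies the impossibility results of Gunsilius (2021) and Shah & Peters (2020). Lemma 4.4 uses the same idea. The deletion loop of Algorithm 1 is the standard one for AND/OR precedence constraints (Möhring et al., 2004).

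## 3. Preliminaries

**Models and soft interventions.** A *model* is a DAG on $n$ real-valued observed variables $\mathbf V$ and some latent variables, together with Markov kernels for the nodes given their parents. Each latent node has one kernel. Each observed node has a natural kernel and an intervened kernel. For a *regime* $I\subseteq\mathbf V$, let $P_I$ be the law of $\mathbf V$ when exactly the nodes of $I$ use their intervened kernels. This is the controlled setting of Kocaoglu et al. (2019). The *bit* of $X$ in $I$ is $1$ if $X\in I$ and $0$ otherwise.

**Graphs.** The *graph* $\mathcal D$ of a model is its latent projection onto $\mathbf V$. Every node belongs to its own ancestor set $\mathrm{An}(\cdot)$. We write $X\rightsquigarrow Y$ if $X\ne Y$ and $X\in\mathrm{An}(Y)$, and then call $X$ a *cause*. A *district*, or confounded component, is a connected component of the bidirected edges. Let $m(\mathcal D)$ be the number of causes and $c(\mathcal D)$ the largest district size. For an order $\sigma$ of $\mathbf V$, let $\mathcal D_\sigma$ have all forward directed edges and all bidirected edges.

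**Invariance and faithfulness.** Add a source node $F$ with children $I\Delta J$. If $F$ is m-separated from $\mathbf A$ given $\mathbf W$, then $P_I(\mathbf a\mid\mathbf w)=P_J(\mathbf a\mid\mathbf w)$ (Kocaoglu et al., 2019). In particular,

$$(I\Delta J)\cap\mathrm{An}(\mathbf A)=\emptyset\quad\Longrightarrow\quad P_I(\mathbf a)=P_J(\mathbf a).\tag{1}$$

A tuple of distributions is *faithful* (c-faithful in that paper) if each of its conditional independences and invariances comes from an m-separation.

We call a model *regular* if every $P_I$ has a positive Lebesgue density and $(P_I)_{I\subseteq\mathbf V}$ is faithful. Every graph has regular models. Take a linear Gaussian model with mean-shift interventions, and apply the faithfulness of generic linear parameters (Spirtes et al., 2001) to each augmented DAG.

**Notation.** Logarithms are to base two unless written $\ln$, and $L=\log(1/\alpha)$ with $0<\alpha<1$. Given an order, we identify $\mathbf V$ with $[n]=\{1,\dots,n\}$. Distances between cumulative distribution functions (cdfs) are in the supremum norm.

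## 4. Valid Claims with Latent Variables

### 4.1. Certification

**Definition 4.1** (Valid procedure). A *procedure* draws a bounded number of samples, one at a time. It may choose the regime of each sample using earlier samples and its own randomness. It outputs claims of the forms $X\rightsquigarrow Y$ and $Y\not\rightsquigarrow X$. It is *$\alpha$-valid* if, in every model, the probability that it makes any false claim is at most $\alpha$.

The two forms of claim are the meanings of a tail and an arrowhead. All impossibility results in the main text remain true if validity is required only in regular models.

**Definition 4.2** (Certification). We say that $s$ regimes *certify* $\mathcal D$ if there is a sequence of $\alpha$-valid procedures such that:

1. every run uses at most $s$ distinct regimes;
2. in each regular model with graph $\mathcal D$, the probability of claiming all true relations $X\rightsquigarrow Y$ tends to one.

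The least such $s$ is $s_{\rm rand}(\mathcal D,\alpha)$. If all runs must sample from one family of $s$ regimes chosen in advance, the least $s$ is $s_{\rm fix}(\mathcal D,\alpha)$.

The procedures may depend on $\mathcal D$. The observational regime is counted whenever it is used.

### 4.2. Admissible Orders

**Definition 4.3** (Admissible order). An order is *admissible* for $(Q_I)_{I\in\mathcal I}$ if, for all distinct $I,J\in\mathcal I$, the laws $Q_I$ and $Q_J$ have the same joint marginal on the variables preceding the first element of $I\Delta J$. Equivalently, the marginal of $Q_I$ on $[j]$ depends only on $I\cap[j]$.

By (1), every topological order of a model is admissible. The next lemma is a converse.

**Lemma 4.4.** *Let $\sigma$ be admissible for a tuple $(Q_I)_{I\in\mathcal I}$ of distributions with Lebesgue densities.*

1. *A model with graph $\mathcal D_\sigma$ generates the tuple.*
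2. *Regular models with graph $\mathcal D_\sigma$ approximate it arbitrarily well in total variation.*
3. *If $Y$ precedes $X$ in $\sigma$, an $\alpha$-valid procedure sampling from the tuple claims $X\rightsquigarrow Y$ or $Y\not\rightsquigarrow X$ with probability at most $\alpha$.*

## 5. Fixed Targets and a Complete Rule

In this section, procedures sample from a fixed family $\mathcal I$ of $s$ regimes.

### 5.1. Characterization

**Theorem 5.1.** *Suppose the distributions $(P_I)_{I\in\mathcal I}$ of a model have Lebesgue densities, and let $X\ne Y$.*

1. *If some admissible order puts $Y$ before $X$, every $\alpha$-valid procedure claims $X\rightsquigarrow Y$ or $Y\not\rightsquigarrow X$ with probability at most $\alpha$, at any sample size.*
2. *Otherwise, a sequence of $\alpha$-valid procedures, not depending on the model, claims $X\rightsquigarrow Y$ with probability tending to one.*

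In the second case we call $X\rightsquigarrow Y$ *certifiable*. A non-ancestral claim can therefore be certified only through the opposite ancestral relation, even when $\mathcal I=2^{\mathbf V}$. This is why Definition 4.2 asks only for ancestral relations.

### 5.2. The Closure Rule

**Definition 5.2** (Clauses and closure). A *clause* is a pair $(K,Z)$ with $K=I\Delta J$ and $P_I(z)\ne P_J(z)$ for some $I,J\in\mathcal I$. A set $\mathbf C\ni X$ is *closed for $X$* if each $Z\in\mathbf C\setminus\{X\}$ has a clause $(K,Z)$ with $K\subseteq\mathbf C\setminus\{Z\}$. Unions of closed sets are closed, so there is a largest one, $\mathrm{Cl}(X)$.

By (1), a clause says that some member of $K$ is an ancestor of $Z$. For example, take $Y\leftarrow X\to Z$ and the regimes $\{X\},\{Y\},\{Z\}$. The clauses $(\{X,Z\},Y)$ and $(\{X,Y\},Z)$ are each ambiguous. Together with acyclicity, they force $X\rightsquigarrow Y$ and $X\rightsquigarrow Z$.

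> **Algorithm 1** Closure rule
>
> 1. Draw $N$ samples per regime and set $\tau=\sqrt{\ln(2ns/\alpha)/(2N)}$.
> 2. Record $(I\Delta J,Z)$ if the empirical cdfs of $Z$ in $I$ and $J$ differ by more than $2\tau$.
> 3. For each $X$, start from $\mathbf C=\mathbf V$. Repeatedly delete any $Z\ne X$ having no recorded pair $(K,Z)$ with $K\subseteq\mathbf C\setminus\{Z\}$. Claim $X\rightsquigarrow Y$ for each remaining $Y\ne X$.

**Theorem 5.3.** *Algorithm 1 is $\alpha$-valid and runs in time polynomial in $n,s,N$. Suppose $(P_I)_{I\in\mathcal I}$ is faithful and has Lebesgue densities. Then $X\rightsquigarrow Y$ is certifiable if and only if $Y\in\mathrm{Cl}(X)\setminus\{X\}$.*

*If, in addition, the two cdfs in every clause differ by at least $\gamma$ and $N>8\gamma^{-2}\ln(2ns/\alpha)$, the algorithm outputs exactly the certifiable relations with probability at least $1-\alpha$.*

With two regimes that differ in at least two targets, every closure is a singleton. In particular, the designs in Figures 1 and 3 of Zhou & Kocaoglu (2026) certify no marks between continuous observed variables. The limitation is general.

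**Corollary 5.4.** *For a model with Lebesgue densities, at most $s-1$ variables $X$ have a certifiable relation $X\rightsquigarrow Y$. Moreover, whenever $m(\mathcal D)\ge1$,*

$$s_{\rm fix}(\mathcal D,\alpha)=m(\mathcal D)+1.$$

## 6. Randomized Targets

### 6.1. The Certification Algorithm

The alternative model in Lemma 4.4 depends on the target sets. If these are drawn after the model is fixed, that dependence can be tested. To do so, we must predict regimes that have not been run.

**Lemma 6.1** (cf. Tian & Pearl, 2002). *Consider a model with positive densities and a topological order. The conditional density $p_I(v_i\mid v_{<i})$ depends on $I$ only through its intersection with the district of $V_i$.*

Call a regime $R$ *covered* if, on each district, it agrees with some training regime. Let $I(i)$ be such a training regime for the district of $V_i$. Then

$$p_R(\mathbf v)=\prod_{i=1}^n p_{I(i)}(v_i\mid v_{<i}).\tag{2}$$

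Let $c=c(\mathcal D)$ and $\ell=\lceil L\rceil$. Give the nodes of each district distinct labels in $[c]$. For $T\subseteq[c]$, let $I_T$ contain all nodes with labels in $T$. We use two designs. Each has deterministic training regimes and a list of test *slots* with random regimes $R_t$.

**Design A($k$), for $1\le k\le c$.** Split the labels into $\lceil c/k\rceil$ blocks of size at most $k$. Train on every $I_T$ with $T$ inside a block. Give each block $\ell$ slots. In each of them, target the nodes with labels in that block by independent fair coins. The *open slots* of $X$ are the slots of its block.

**Design B.** Train on $\emptyset,I_{\{1\}},\dots,I_{\{c\}}$. Use $2cr$ slots, where $r=\lceil\ell/\log(c+1)\rceil$. Independently in each district, assign disjoint sets of $r$ slots to its nodes uniformly at random. Target each node in its assigned slots. The *open slots* of $X$ are those not assigned to another node of its district.

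> **Algorithm 2** Certification of a conjectured graph $\mathcal D$
>
> 1. Draw $N$ samples in each training regime. Estimate its density with a Gaussian kernel of bandwidth $N^{-1/(2n)}$.
> 2. Draw the test regimes, and $N$ fresh samples in each slot.
> 3. For each directed edge $X\to Y$ of $\mathcal D$ and each open slot $t$ of $X$, use (2) to predict the cdf of $Y$ under $R_t\setminus\{X\}$ and under $R_t\cup\{X\}$. Guess the bit of $X$ by choosing the prediction closer to the empirical cdf of $Y$ in that slot. In a tie, guess $0$.
> 4. An edge *passes* if all its guesses are correct. If every edge passes, claim all ancestral relations of $\mathcal D$. Otherwise claim nothing.

**Theorem 6.2.** *With either design, Algorithm 2 is $\alpha$-valid for every $N$. In every regular model with graph $\mathcal D$, it claims all ancestral relations with probability tending to one as $N\to\infty$. The numbers of regimes are at most*

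$$1+\lceil c/k\rceil(2^k-1+\ell)\quad\text{for A}(k),\qquad 1+c+2c\Big\lceil\frac{\ell}{\log(c+1)}\Big\rceil\quad\text{for B}.$$

As in any randomized experiment, the error probability includes the draw of the targets.

Large target sets can be avoided, because (2) also holds for unions of districts. For an integer $\kappa\le n$, greedily merge the districts into at most $\kappa$ groups of size less than $c+n/\kappa$. Design A(1) then uses at most $1+(c+n/\kappa)(1+\ell)$ regimes, each with at most $\kappa$ targets.

### 6.2. The Optimal Number of Regimes

**Theorem 6.3.**

1. *If $m(\mathcal D)\ge1$, then $s_{\rm rand}(\mathcal D,\alpha)>\min\{m(\mathcal D)/2,\ L-1\}$. Consequently, every graph with no bidirected edges and at least $2L$ causes satisfies*
$$\lfloor L\rfloor\le s_{\rm rand}(\mathcal D,\alpha)\le\lceil L\rceil+2.$$
2. *For $n\ge2$, $1\le c\le n$ and $\alpha\le1/4$, with absolute implied constants,*
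$$\max_{\mathcal D:\ |\mathbf V|=n,\ c(\mathcal D)\le c}s_{\rm rand}(\mathcal D,\alpha)=\Theta\!\left(\min\left\{n,\ c+L+\frac{cL}{\log(cL)}\right\}\right).$$

The lower bounds use false models that ignore the bit of a cause and guess it from earlier bits. A valid design must make such a guess unlikely to succeed. Within a district, each node refines a partition of the $s$ regimes, and the whole sequence of refinements can be guessed at a cost of $O(s\log s)$ bits. Almost $L$ bits are needed per cause, which leads to the term $cL/\log(cL)$.

### 6.3. Discovery without a Conjectured Graph

**Theorem 6.4.** *Given $n\ge2$, $c$ and $\alpha$, there is a sequence of $\alpha$-valid two-round procedures using $O(c^2\log n+cL)$ regimes with the following property. In every regular model with districts of size at most $c$, all true ancestral relations are claimed with probability tending to one.*

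Validity does not depend on the bound $c$ being correct. We make no claim of computational efficiency for this procedure.

## 7. Conclusion

Knowing the targets and randomizing them have different statistical value. For continuous variables, fixed targets cost one regime per cause, and under faithfulness one closure rule extracts every certifiable ancestral claim. Randomized targets certify a conjectured graph with bounded districts, in its regular models, using a number of regimes independent of its size.

Our optimality results count regimes rather than samples, and concern ancestry rather than direct edges. Appendix B gives a sample bound for finite state spaces and extends the fixed-target results to weak interventions there. Strong interventions on discrete variables can certify more through instrumental inequalities (Pearl, 1995). We do not determine the optimal counts in that case, or the optimal count for Theorem 6.4.

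## References

- Acharya, J., Bhattacharyya, A., Daskalakis, C., and Kandasamy, S. Learning and testing causal models with interventions. *NeurIPS*, 2018.
- Berger, R. L. Multiparameter hypothesis testing and acceptance sampling. *Technometrics*, 1982.
- Candès, E., Fan, Y., Janson, L., and Lv, J. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *JRSS B*, 2018.
- Chevalley, M., Schwab, P., and Mehrjou, A. Deriving causal order from single-variable interventions: guarantees and algorithm. *ICLR*, 2025.
- Choo, D., Shiragur, K., and Bhattacharyya, A. Verification and search algorithms for causal DAGs. *NeurIPS*, 2022.
- Devroye, L. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Annals of Statistics*, 1983.
- Eberhardt, F., Glymour, C., and Scheines, R. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. *UAI*, 2005.
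- Eberhardt, F. and Scheines, R. Interventions and causal inference. *Philosophy of Science*, 2007.
- Fisher, R. A. *The Design of Experiments*. Oliver and Boyd, 1935.
- Gunsilius, F. Nontestability of instrument validity under continuous treatments. *Biometrika*, 2021.
- Hauser, A. and Bühlmann, P. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 2012.
- Hou, X., Park, K., and Li, H. Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856, 2026.
- Hu, H., Li, Z., and Vetta, A. Randomized experimental design for causal graph discovery. *NeurIPS*, 2014.
- Kautz, W. and Singleton, R. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 1964.
- Kocaoglu, M., Jaber, A., Shanmugam, K., and Bareinboim, E. Characterization and learning of causal graphs with latent variables from soft interventions. *NeurIPS*, 2019.
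- Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
- Mazaheri, B., Zhang, J., and Uhler, C. Relaxing faithfulness with intervention-only causal discovery. *UAI*, 2026.
- Möhring, R., Skutella, M., and Stork, F. Scheduling with AND/OR precedence constraints. *SIAM Journal on Computing*, 2004.
- Pearl, J. On the testability of causal models with latent and instrumental variables. *UAI*, 1995.
- Peters, J., Bühlmann, P., and Meinshausen, N. Causal inference by using invariant prediction: identification and confidence intervals. *JRSS B*, 2016.
- Robins, J., Scheines, R., Spirtes, P., and Wasserman, L. Uniform consistency in causal inference. *Biometrika*, 2003.
- Shah, R. and Peters, J. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 2020.
- Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*. MIT Press, 2001.
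- Tansey, W., Veitch, V., Zhang, H., Rabadan, R., and Blei, D. The holdout randomization test for feature selection in black box models. *JCGS*, 2022.
- Tian, J. and Pearl, J. A general identification condition for causal effects. *AAAI*, 2002.
- Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 2013.
- Yang, K., Katcoff, A., and Uhler, C. Characterizing and learning equivalence classes of causal DAGs under interventions. *ICML*, 2018.
- Zhou, Z. and Kocaoglu, M. Towards completeness in causal discovery from soft interventions with known targets. *ICML*, 2026.

## A. Proofs

### A.1. Proof for Lemma 4.4

We first construct a family with no unnecessary constraints. Given numbers $\theta_j(A)$ for $j\in[n]$ and $A\subseteq[j]$, put

$$G_I^\theta=\mathcal N(\mu_I,\ \mathrm{Id}+\mathbf 1\mathbf 1^\top),\qquad \mu_I(j)=\theta_j(I\cap[j]).\tag{3}$$

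The order $1,\dots,n$ is admissible for this family.

**Lemma A.1.** *No $G_I^\theta$ has a nontrivial conditional independence. For almost every $\theta$, an invariance $G_I^\theta(\mathbf a\mid\mathbf w)=G_J^\theta(\mathbf a\mid\mathbf w)$ with $\mathbf A\ne\emptyset$ holds only if all of $\mathbf A\cup\mathbf W$ precedes all of $I\Delta J$.*

*Proof.* The conditional covariance of two distinct variables given $\mathbf W$ is $1/(|\mathbf W|+1)$. The conditional means of $V_y$ in regimes $I$ and $J$ differ by

$$\delta_y-\frac1{|\mathbf W|+1}\sum_{j\in\mathbf W}\delta_j,\qquad \delta_j=\theta_j(I\cap[j])-\theta_j(J\cap[j]).$$

Different $\delta_j$ involve different coordinates of $\theta$. The expression is therefore a nonzero linear form whenever some $j\in\{y\}\cup\mathbf W$ has $j\ge\min(I\Delta J)$. There are finitely many such forms. □

**Part 1.** For $A\subseteq[j]$, let $k_j(\cdot\mid v_{<j},A)$ be the conditional density of $V_j$ under some $Q_I$ with $I\in\mathcal I$ and $I\cap[j]=A$. Use a standard normal density where this is undefined. By admissibility and induction on $j$, the product

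$$\prod_j k_j(v_j\mid v_{<j},I\cap[j])$$

is a density of $Q_I$ for each $I\in\mathcal I$. It also extends the tuple to all regimes, with $\sigma$ still admissible.

Let one latent parent of all nodes consist of independent uniform variables $U_j^0,U_j^1$ for $j\in[n]$. Given the earlier values and bits, define two candidate values for $V_j$. Candidate $b$ is the $U_j^b$-quantile of $k_j$ with the $j$th bit set to $b$. The natural mechanism outputs candidate $0$, and the intervened mechanism outputs candidate $1$.

The candidates are conditionally independent and have densities, so they differ almost surely. A later node can therefore recover all earlier bits recursively, by comparing each earlier value with its candidate $0$. Each mechanism is thus a function of the latent variable and the earlier values alone. This is the required model.

**Part 2.** Choose $\theta$ as in Lemma A.1 and set $Q_I^\varepsilon=(1-\varepsilon)Q_I+\varepsilon G_I^\theta$. These densities are positive and $\sigma$ is admissible for them. By Part 1, they come from a model with graph $\mathcal D_\sigma$.

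After clearing denominators, each independence or invariance is an almost-everywhere identity of degree at most two in $\varepsilon$. If it holds for three values of $\varepsilon$, it holds for $\varepsilon=1$. Hence, for all but finitely many $\varepsilon$, no independence holds, and an invariance holds only if $\mathbf A\cup\mathbf W$ precedes $I\Delta J$. In that case the source $F$ is not an ancestor of $\mathbf A\cup\mathbf W$, so the m-separation holds. The model is regular.

**Part 3.** Both claims are false in $\mathcal D_\sigma$. A procedure drawing at most $T$ samples can be coupled under $Q$ and $Q^\varepsilon$ so that its runs differ with probability at most $T\varepsilon$. Under $Q$, it therefore makes one of the claims with probability at most $\alpha+T\varepsilon$. Let $\varepsilon\to0$. □

### A.2. Proof for Theorem 5.1

Part 1 is Lemma 4.4. For Part 2, draw $N$ samples per regime. Lower orthants in $\mathbb R^n$ form a Vapnik–Chervonenkis class. There is thus a sequence $\tau_N\to0$, depending only on $n,s,\alpha$, such that all empirical joint cdfs are within $\tau_N$ of the true ones with probability at least $1-\alpha$. The same then holds for their marginals.

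Reject an order if, for some $I,J$, the empirical cdfs of the variables preceding $I\Delta J$ differ by more than $2\tau_N$. Claim $X\rightsquigarrow Y$ if every order with $Y$ before $X$ is rejected.

On the event above, no admissible order is rejected. If $X\rightsquigarrow Y$ is false, some topological order has $Y$ before $X$, so the claim is not made. This proves validity. Each of the finitely many inadmissible orders is rejected with probability tending to one. □

### A.3. Proof for Theorem 5.3

**Computation.** The loop never deletes a member of a closed set, since the first such member to be deleted would still have its clause. It ends at a closed set. It therefore computes the closure for the recorded pairs, with fewer than $n$ deletions per $X$ and at most $ns^2$ pairs.

**Validity.** An empirical cdf deviates by more than $\tau$ with probability at most $2e^{-2N\tau^2}$ (Massart, 1990). With probability at least $1-\alpha$, all $ns$ deviations are at most $\tau$, so every recorded pair is a clause.

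By (1), each remaining $Z\ne X$ then has a proper ancestor in $\mathbf C$. Passing repeatedly to such an ancestor must stop, and it can stop only at $X$. Thus all claims are true. If $4\tau<\gamma$, every clause is recorded on the same event. This inequality is the stated bound on $N$.

**Completeness.** In an admissible order, every clause $(K,Z)$ has a member of $K$ at or before $Z$. The first member of $\mathrm{Cl}(X)$ must therefore be $X$. Hence $X\rightsquigarrow Y$ is certifiable for every other member $Y$.

Conversely, run the loop with all clauses. List the deleted nodes in order of deletion, followed by $\mathrm{Cl}(X)$ in a true topological order. Every clause $(K,Z)$ has a member of $K$ at or before $Z$ in this list:

- If $Z$ was deleted, $K$ contains $Z$ or a node deleted earlier.
- If $Z$ remains, $K$ contains an ancestor of $Z$. That ancestor was either deleted or is listed no later than $Z$.

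So no node preceding $I\Delta J$ changes its marginal between $I$ and $J$. By faithfulness, none is a descendant of $I\Delta J$. By (1), their joint marginal is unchanged. The list is thus admissible, and it puts every $Y\notin\mathrm{Cl}(X)$ before $X$. □

### A.4. Proof for Corollary 5.4

Fix a topological order. Call a node a *pivot* of $\mathcal I$ if it is the first element of some $I\Delta J$. Partition $\mathcal I$ by the value of $I\cap[j]$. Node $j$ is a pivot exactly when this partition is strictly finer at $j$ than at $j-1$. There are therefore at most $s-1$ pivots.

Move a non-pivot $X$ to the end of the order. The first element of each $I\Delta J$ is unchanged, and the set preceding it can only shrink. The new order is admissible, so no relation $X\rightsquigarrow Y$ is certifiable. Theorem 5.1, applied to a regular model with graph $\mathcal D$, gives $s_{\rm fix}\ge m(\mathcal D)+1$.

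For the upper bound, use $\emptyset$ and $\{X\}$ for each cause $X$. In a regular model, $(\{X\},Y)$ is a clause whenever $X\rightsquigarrow Y$. Algorithm 1 records all these clauses with probability tending to one. □

### A.5. Proof for Lemma 6.1

Give each $X\in\mathbf V$ an independent fair coin $F_X$ as an extra parent that selects its kernel. Conditioning on all coins gives the laws $P_I$.

Consider a path from $F_X$ to $V_i$ that is open given $V_{<i}$ and the coins of the district of $V_i$. No coin is an interior node, since coins have degree one. Every node on an open path is an ancestor of an endpoint or of the conditioning set. The interior nodes thus lie in $V_{<i}$ and must be colliders. None is a child of $V_i$, so the part from $X$ to $V_i$ is bidirected.

Hence the coins outside the district are separated from $V_i$. The global Markov property and positivity give the statement. □

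### A.6. Proof for Theorem 6.2

The counts follow from the definitions. Both designs have two further properties.

(a) The bits of the other nodes determine the open slots of $X$. Given those bits, the vector of bits of $X$ in its open slots takes each value with probability at most $2^{-\ell}$. This is immediate for A($k$). In B, the slots of $X$ form a uniform $r$-subset of at least $(c+1)r$ open slots, and
$$\binom{(c+1)r}{r}\ge(c+1)^r\ge2^\ell.$$

(b) In an open slot of $X$, both $R_t\setminus\{X\}$ and $R_t\cup\{X\}$ are covered. In A($k$), their labels lie in one block. In B, they contain at most one node per district.

**Validity.** Take any model and any pair with $X\notin\mathrm{An}(Y)$ in that model. Condition on the training samples and the bits of all nodes other than $X$. By (1), the joint law of the test samples of $Y$ does not depend on the bits of $X$. The guesses use only these samples and the conditioned quantities. By (a), the pair passes with probability at most $2^{-\ell}\le\alpha$.

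If some ancestral relation of $\mathcal D$ is false, some directed edge of $\mathcal D$ is such a pair. Fix one. The algorithm makes claims only if this edge passes, so no union bound is needed.

**Power.** The kernel estimates converge in $L^1$ in probability. This holds for every density when the bandwidth $h$ satisfies $h\to0$ and $Nh^n\to\infty$ (Devroye, 1983).

The product in (2) is $L^1$-continuous at positive training densities. Indeed, from any $L^1$-convergent sequence we can extract a subsequence along which all prefix marginals converge almost everywhere. Their limits are positive, so the products of conditional densities converge almost everywhere. These products and their limit are probability densities, so Scheffé's lemma gives $L^1$ convergence.

By (b) and Lemma 6.1, both predicted cdfs converge to the true cdfs of the two candidate regimes. These limits differ by faithfulness, since $X$ is an ancestor of $Y$. The empirical cdf converges to the correct one. There are finitely many edges, slots and possible regimes, so all guesses are correct with probability tending to one. □

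### A.7. Proof for Theorem 6.3

Fix a graph $\mathcal D$ with $m$ causes and a topological order. Let $\mathrm{pre}(X)$ be the set of nodes before $X$. For a Boolean function $g$ on subsets of $\mathrm{pre}(X)$, obtain $I^g$ from $I$ by replacing the bit of $X$ with $g(I\cap\mathrm{pre}(X))$.

Let $P^\theta$ be a random model that is almost surely regular with graph $\mathcal D$. Say that $g$ *fits* a family $\mathcal I$ if the random tuples of densities $(p^\theta_{I^g})_{I\in\mathcal I}$ and $(p^\theta_I)_{I\in\mathcal I}$ have the same law.

**Lemma A.2.** *For each cause $X$, choose a random function $g_X$ independently of $\theta$, and let $w_X(\mathcal I)$ be the probability that it fits $\mathcal I$. If $s$ regimes certify $\mathcal D$, then some family of at most $s$ regimes satisfies*
$$\sum_X w_X(\mathcal I)\le m\alpha.$$

*Proof.* For fixed $\theta$ and $g$, put $Q_I=P^\theta_{I^g}$ for all $I\subseteq\mathbf V$, and move $X$ to the end of the order. Let $\mathbf S$ be a proper prefix of the new order. Either $\mathbf S$ is an old prefix, or $\mathbf S\cup\{X\}$ is an old prefix and $\mathrm{pre}(X)\subseteq\mathbf S$. In both cases the marginal of $Q_I$ on $\mathbf S$ depends only on $I\cap\mathbf S$. The new order is thus admissible for $Q$.

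Let $E$ be the event that a given valid procedure claims all ancestral relations of $\mathcal D$. Since $X$ is a cause, Lemma 4.4 gives $\Pr_Q(E)\le\alpha$.

We may assume that the procedure draws exactly $T$ samples $z_1,\dots,z_T$. Fix its internal randomness. The regime $I_t$ of the $t$th sample is then a function of $z_{<t}$, and the data have density $\prod_t q_{I_t}(z_t)$. Write $\mathcal I=\{I_1,\dots,I_T\}$. Keeping only the functions $g$ that fit $\mathcal I$ gives, pointwise in the data,

$$\mathbb E_{\theta,g}\prod_t p^\theta_{I_t^g}(z_t)\ \ge\ w_X(\mathcal I)\;\mathbb E_\theta\prod_t p^\theta_{I_t}(z_t).$$

Integrating over $E$ and the internal randomness yields $\alpha\ge\mathbb E[w_X(\mathcal I)\mathbf 1_E]$, where the data now come from $P^\theta$. Summing over $X$ gives

$$m\alpha\ge\Pr(E)\min_{|\mathcal I|\le s}\sum_Xw_X(\mathcal I).$$

Along a certifying sequence, $\Pr(E)\to1$ by dominated convergence. □

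**Part 1.** Take one fixed regular model, and let $g_X$ be a uniformly random function. If $X$ is not a pivot of $\mathcal I$, its bit is a function of the earlier bits on $\mathcal I$. With probability at least $2^{-s}$, we then have $I^{g_X}=I$ for all $I\in\mathcal I$. Since there are at most $s-1$ pivots, Lemma A.2 gives

$$(m-s+1)2^{-s}\le m\alpha.$$

If $s\le m/2$, this implies $s>L-1$. When $m\ge2L$, we obtain $s>L-1$ in either case, and hence $s\ge\lfloor L\rfloor$. Design A(1) gives the upper bound for $c=1$.

**Part 2, upper bound.** Both designs can be run with any upper bound $c$ on the district size. Corollary 5.4 gives the bound $n$.

- If $c\ge\ell$, Design B uses $O(c+cL/\log(cL))$ regimes.
- If $c<\ell$, use A($k$) with $k=\min\{c,\lfloor\log\ell\rfloor\}$. It uses at most $1+2\ell\lceil c/k\rceil=O(L+cL/\log(cL))$ regimes.

**Part 2, lower bound.** For $c=1$, apply Part 1 to a chain. Let $c\ge2$.

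*The model.* Let $\mathcal D$ consist of $\lfloor n/c\rfloor$ disjoint copies of $\mathcal D_\sigma$ on $c$ nodes, with the remaining nodes isolated. Order the nodes component by component. Then

$$m=\lfloor n/c\rfloor(c-1)\ge n/4.$$

Make the components independent. Give each one the family (3), with all parameters $\theta$ independent standard normal variables. Lemma 4.4 realizes each component. A path between observed nodes, or from $F$ to an observed node, meets only one component. Lemma A.1 therefore shows that the model is almost surely regular.

*The guess.* Let $X$ be the $j$th node of a copy, with $j<c$. The *local prefix* of a regime is its intersection with the first $j-1$ nodes of this copy. For each possible local prefix, independently choose a bias $p$. With probability $1-1/(4s)$ set $p=0$, and otherwise draw $p$ uniformly from $[0,1]$. Given the biases, choose the values of $g_X$ independently, each using the bias of the local prefix of its argument.

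Fix $\mathcal I$ with $|\mathcal I|\le s$, and divide it into classes by local prefix. Suppose that within each class the guessed bits are either all correct or all wrong. Then two regimes agree on a prefix of any component exactly when their images under $I\mapsto I^g$ do. The parameters in (3) are independent and identically distributed, so this equality pattern determines the joint law of the means. Hence $g$ fits $\mathcal I$.

*The probability of fitting.* Suppose $X$ is not a pivot in the order on all of $\mathbf V$. A class in which the true bit is constant meets the condition above with probability at least $1-1/(4s)$.

Now take a class that the true bit splits into $a\ge1$ ones and $b\ge1$ zeros. Since $X$ is not a pivot, regimes with the same argument of $g_X$ require the same value. All guesses in the class are thus correct with probability at least

$$\frac1{4s}\int_0^1p^a(1-p)^b\,dp=\frac{1}{4s(a+b+1)\binom{a+b}{a}}\ge\frac1{8s^2\binom{a+b}{a}}.$$

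For any cause $X$, let $h_X$ be the product of $8s^2\binom{a+b}{a}$ over the classes that it splits. The guesses in different classes are independent, and $(1-1/(4s))^s\ge3/4$. Every non-pivot cause therefore satisfies

$$w_X(\mathcal I)\ge\frac3{4h_X}.\tag{4}$$

*Counting splits.* Along one copy, the partitions by local prefix refine each other. There are at most $s-1$ splits in total, and their binomial coefficients multiply to at most $s!$. Over the causes of that copy,

$$\prod_Xh_X\le(8s^2)^s\,s!\le(2s)^{3s}.$$

Each $h_X$ is at least one. At least half of the $c-1$ causes therefore have

$$h_X\le H:=(2s)^{6s/(c-1)}.$$

If $s-1\le(c-1)/2$, at least half split no class, so the same statement holds with $H=1$.

*Conclusion.* Suppose $s$ regimes certify $\mathcal D$. If $s>m/8$, then $s>n/32$ and we are done. Otherwise, for every $\mathcal I$, at least $m/2-s\ge3m/8$ causes are non-pivots with $h_X\le H$. By (4) and Lemma A.2,

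$$H\ge\frac9{32\alpha}>\frac1{4\alpha}\ge1.$$

This excludes $H=1$. Together with Part 1, we obtain

$$s>c/2,\qquad s>L-1\ge L/2,\qquad 6s\log(2s)>(c-1)(L-2).$$

If $L<4$, then $cL/\log(cL)=O(c)$, so the first two inequalities suffice. If $L\ge4$, the third gives $s\log(2s)>cL/24$. Either $s\ge cL$, or $\log(2s)\le2\log(cL)$ and $s>cL/(48\log(cL))$. This proves the lower bound. □

### A.8. Proof for Theorem 6.4

Fix a family $\mathcal C$ with the following property. For each set $\mathbf B$ of size at most $c$ and each $X\notin\mathbf B$, some $I\in\mathcal C$ contains $X$ and misses $\mathbf B$. This is a superimposed code (Kautz & Singleton, 1964). A random set of density $1/(c+1)$ serves a given pair $(\mathbf B,X)$ with probability at least $1/(e(c+1))$. There are at most $(n+1)^{c+1}$ pairs, so we may take $|\mathcal C|=O(c^2\log n)$.

**First round.** Estimate the densities in $\{\emptyset\}\cup\mathcal C$ as in Algorithm 2. Choose an order and a partition $\Pi$ into groups of size at most $c$ that minimize

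$$\sum_i\ \sum_{I\in\mathcal C:\ I\cap\Pi(i)=\emptyset}\big\|\hat p_I(v_{\le i})-\hat p_I(v_{<i})\,\hat p_\emptyset(v_i\mid v_{<i})\big\|_1,$$

where $\Pi(i)$ is the group of $V_i$.

**Second round.** Run Design A(1) with this order, with the groups in place of districts, and with $\ell=\lceil\log(n^2/\alpha)\rceil$. Apply the test of Algorithm 2 to every ordered pair $(X,Y)$ of distinct nodes. Claim $X\rightsquigarrow Y$ for each pair that passes. The total number of regimes is $O(c^2\log n+cL)$.

Conditionally on the first round, each false pair passes with probability at most $\alpha/n^2$, by A.6. A union bound proves validity.

Now take a regular model with districts of size at most $c$. By the continuity argument in A.6, each of the finitely many objectives converges in probability to its population value. That value is zero for a topological order and the true districts. With probability tending to one, it is therefore zero for the selected order and partition.

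On that event, take $X\notin\Pi(i)$ and choose $I\in\mathcal C$ containing $X$ and missing $\Pi(i)$. Then $p_I(v_i\mid v_{<i})=p_\emptyset(v_i\mid v_{<i})$. By faithfulness, a source with children $I$ is separated from $V_i$ given $V_{<i}$. The same is then true of a source whose only child is $X$. Changing the bit of $X$ thus leaves this conditional density unchanged in every regime.

It follows that (2) holds for the selected order and partition. The power argument of A.6 now applies to every pair with $X\rightsquigarrow Y$. □

## B. Further Discussion: Finite State Spaces

In this appendix every observed variable takes values in $\{0,\dots,q-1\}$, where $q\ge2$.

### B.1. Weak Interventions with Fixed Targets

**Proposition B.1.** *For each strictly positive distribution $P$ there is $\varepsilon>0$ with the following property. If $\sigma$ is admissible for $(Q_I)_{I\in\mathcal I}$ and $\max_{I,\mathbf v}|Q_I(\mathbf v)-P(\mathbf v)|\le\varepsilon$, then a model with graph $\mathcal D_\sigma$ generates the tuple.*

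*Proof.* Let $u=q^{-n}$, $\eta=\min_{\mathbf v}P(\mathbf v)/u$ and $\varepsilon=\eta u/(2n)$. Let $\delta_I^j$ be the average of $Q_I-P$ over coordinates $j+1,\dots,n$, so that $\delta_I^0=0$. Then

$$R_I^j=u+\frac n\eta\,(\delta_I^j-\delta_I^{j-1})$$

is a distribution that depends only on $I\cap[j]$. Its first $j-1$ variables are jointly uniform. Its last $n-j$ variables are jointly uniform and independent of the rest.

To generate it, let each $V_i$ with $i<j$ equal a uniform latent $U_i$ plus its own bit, modulo $q$. Node $j$ recovers the earlier bits and samples from the required conditional. Later nodes output uniform noise. Finally,

$$Q_I=(P-\eta u)+\frac\eta n\sum_jR_I^j.$$

The first term is nonnegative and does not depend on $I$, so a common latent variable can select the component of this mixture. □

With validity required in all models, the proofs of Theorems 5.1 and 5.3 and of the first statement of Corollary 5.4 apply to such tuples. Proposition B.1 takes the place of Lemma 4.4.

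### B.2. Sample Size with Randomized Targets

**Proposition B.2.** *Suppose the true graph is $\mathcal D$, with at most $d$ parents per node, and put $b=c(\mathcal D)(d+1)$. Assume that:*

- *in the chosen topological order, $P_I(v_i\mid v_{<i})\ge\lambda>0$ for all $I,i,\mathbf v$;*
- *for every edge $X\to Y$ and every $I$, the cdfs of $Y$ under $I$ and $I\Delta\{X\}$ differ by at least $\gamma>0$.*

*Let $s$ be the number of training regimes plus slots. An $\alpha$-valid version of Algorithm 2, running in time polynomial in $n,s,N$, claims all ancestral relations with probability at least $1-\beta$ for some*

$$N=O\big(n^2\lambda^{-b}\gamma^{-2}\,(q+b\log q+\log(ns/\beta))\big).$$

*Proof.* Each factor in (2) conditions effectively only on earlier nodes among the district of $V_i$ and its parents (Tian & Pearl, 2002). There are at most $b$ such nodes, and each of their configurations has probability at least $\lambda^b$. Estimate the factors by frequency tables, and estimate each predicted cdf from $N$ forward simulations. Validity follows as in A.6.

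By a Chernoff bound, each of the at most $nsq^b$ table rows receives at least $N\lambda^b/2$ samples with high probability. An empirical distribution on $q$ points has total variation error at most $\epsilon$, with probability $1-\delta$, after $O((q+\log(1/\delta))/\epsilon^2)$ samples. For the stated $N$, with probability at least $1-\beta$, every row has error at most $\gamma/(10n)$ and every empirical or simulated cdf has sampling error at most $\gamma/10$.

Coupling the variables in order shows that each predicted joint law has total variation error at most $\gamma/10$. The correct prediction is therefore within $3\gamma/10$ of the empirical cdf, while the incorrect one is at distance at least $7\gamma/10$. Every guess is correct. □
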